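# How many solver runs does a mixed model need? Sharp bounds and designs concentrated on hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the regression function of a mixed model is computed by an expensive solver, it is usually replaced by a meta-model built on a space-filling design. We determine how many solver runs are needed to estimate the population parameters at the rate $N^{-1/2}$ from $N$ individuals, and where to place them. Consider $d\ge2$ random effects, a bi-Lipschitz regression function with $s\ge2$ bounded derivatives, and a noise level $\sigma$ below a fixed constant. With a deterministic design, the necessary and sufficient number of runs has the exact order
$$N^{\frac{d-1}{2s}}+\frac{\sigma}{\sqrt{\log(1/\sigma)}}\,N^{\frac{d}{2s}} .$$
Precise measurements thus remove one dimension from the computational problem. The bound is attained by a design concentrated near finitely many hypersurfaces, whereas a space-filling design needs at least of order $N^{d/(2s)}$ runs, for every estimator and even without noise. We also find the exact order for random designs, and show that sequential designs improve on it by at most a logarithmic factor. When $\sigma\to0$, any budget of larger order gives an asymptotically efficient estimator.

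## 1 Introduction

In a non-linear mixed model, each of $N$ individuals carries an unobserved parameter $\psi_i\in\mathbb R^d$. The distribution of these parameters is to be estimated from noisy observations of $f(\psi_i)$. When $f$ requires solving a differential equation, the cost of the analysis is essentially the number of evaluations of $f$. Barbillon, Barthélémy and Samson (2015) evaluate $f$ once and for all on a space-filling design and replace it by a Kriging meta-model. Following Donnet and Samson (2007), they bound the resulting error on the likelihood. Their bound is governed by the covering distance of the design, and it deteriorates as the measurement noise decreases.

Other analyses of approximate likelihoods also ask for accuracy on a set of full dimension. Ackerberg et al. (2009), Griebel et al. (2019) and Huch and Keane (2026) give conditions on the uniform or average error under which the approximate maximum likelihood estimator is efficient. Stuart and Teckentrup (2018) and Helin et al. (2023) bound the error on a posterior distribution by weighted $L^2$ errors of the meta-model. For a function with $s$ derivatives, such an accuracy of order $N^{-1/2}$ costs $N^{d/(2s)}$ runs. Fu et al. (2015) and Grenier et al. (2018) reduce the cost in practice by enriching the design sequentially. To our knowledge, the number of runs that is necessary for estimation at the rate $N^{-1/2}$, over all designs and estimators, has not been determined.

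We determine this number, and find that the design should not fill the space when the data are precise. Let $\sigma$ be the noise level and let $\ell=\sigma/\sqrt{\log(1/\sigma)}$, with $\ell=0$ if $\sigma=0$. The rate $N^{-1/2}$ is attainable if and only if the number of runs is at least of order
$$
n_{\rm det}=\max\Big\{N^{\frac{d-1}{2s}},\ \ell\,N^{\frac d{2s}}\Big\}
\qquad\text{or}\qquad
n_{\rm ran}=\max\Big\{N^{\frac{d-1}{2s+d-1}},\ \ell^{\frac{2s}{2s+d}}N^{\frac d{2s+d}}\Big\},
\tag{1}
$$
for deterministic and random pre-computed designs respectively.

The exponent $d-1$ has a simple origin. To estimate the distribution of the $\psi_i$, it is enough to count how many of them fall in each of finitely many cells. To decide from $f(\psi_i)$ whether $\psi_i$ lies in a cell, one needs $f$ accurately only near the walls of the cell. Noise gives the walls a thickness $\sigma$, which a partial deconvolution reduces to $\ell$. The lower bound shows that nothing cheaper is possible, including for the factor $\sqrt{\log(1/\sigma)}$.

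Several ingredients are borrowed. Refining a surrogate near the boundary of an event is standard in reliability analysis. There, Bernard et al. (2021) obtain the optimal rate $n^{-1/(d-1)}$ for the failure probability of a Lipschitz function under a known input distribution. Our estimator is a form of indirect inference (Gouriéroux et al., 1993) and uses the deconvolution kernels of Stefanski and Carroll (1990). Its random version uses the Monte Carlo correction of Bakhvalov (1959). The lower bounds rely on the van Trees inequality (Gill and Levit, 1995) and on a Neumann series argument in the manner of Donoho and Stark (1989).

Section 2 sets out the model. Section 3 shows the limits of space-filling designs and introduces the wall design. Sections 4 and 5 construct the estimator, and Section 6 states the matching upper and lower bounds. Section 7 discusses what remains open. All proofs are in the Appendix.

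## 2 Mixed model and notations

All individuals are observed at the same $J$ times, and $f(\psi)\in\mathbb R^J$ is the vector of responses returned by one run of the solver. For $i=1,\dots,N$,
$$
y_i=f(\psi_i)+\sigma\varepsilon_i,\qquad \psi_i\sim\mathcal N(\mu,\Omega),\qquad \varepsilon_i\sim\mathcal N(0,I_J),
$$
all these variables being independent. We assume $J\ge d\ge2$. The noise level $\sigma\in[0,1/e]$ may depend on $N$. For instance, averaging $k$ replicates of each measurement divides it by $\sqrt k$. We treat $\sigma$ as known, and relax this in Remark 1 of the Appendix.

Fix an integer $s\ge2$ and a number $L\ge2$. The function $f$ is only known to lie in the class $\mathcal F$ of $C^s$ maps from $\mathbb R^d$ to $\mathbb R^J$ such that
$$
|\partial^\alpha f|\le L\quad(1\le|\alpha|\le s),\qquad |f(x)-f(x')|\ge|x-x'|/L. \tag{2}
$$
The second condition says that a noise-free trajectory determines the individual parameter in a stable way. Remark 2 of the Appendix gives a local version of these assumptions.

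Let $T(x)=(x,xx^\top)$. We parametrize the population distribution by $\theta=\mathbb E\,T(\psi)=(\mu,\Omega+\mu\mu^\top)$ and write $\pi_\theta$ for its density. The parameter lies in a compact convex set $\Theta$ of non-degenerate Gaussian distributions, normalized so that its interior contains $\mathcal N(0,I_d)$. If the $\psi_i$ were observed, the maximum likelihood estimator would be
$$\theta^*=\frac1N\sum_{i=1}^NT(\psi_i).$$

A procedure evaluates $f$ at $n$ or fewer points of $\mathbb R^d$. It returns a possibly randomized estimate $\hat\theta$, based on these evaluations and on the data. We distinguish three types of design:

- **deterministic (det):** the points are fixed in advance;
- **random (ran):** the points are drawn in advance, independently of the data and of $f$;
- **sequential (seq):** each point may depend on the data, on the previous evaluations and on a random seed.

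For each type $\star$, the minimax risk is
$$\mathcal R_\star(N,n,\sigma)=\inf\ \sup_{f\in\mathcal F,\ \theta\in\Theta}\mathbb E|\hat\theta-\theta|^2,$$
where the infimum is over procedures of that type.

Covering a wall of thickness $\ell$ with mesh $h$ takes about
$$\nu(h)=h^{-d}\max(h,\ell)$$
points. Let $h_{\rm det}=N^{-1/(2s)}$, and let $h_{\rm ran}$ be the solution of $\nu(h)=Nh^{2s}$. Both lie in $[N^{-1/(2s)},N^{-1/(2s+d)}]$, and the numbers in (1) are $n_\star=\nu(h_\star)$.

The letters $c,C$ denote positive constants that depend only on $d,J,s,L,\Theta$ and on the quantities shown in subscript. In particular, they never depend on $N$ or $\sigma$.

## 3 Meta-model

### 3.1 Space-filling designs

We call an $n$-point design in a fixed box space-filling if its points are at mutual distances at least of order $n^{-1/d}$. Regular grids and maximin designs are examples. Such a design leaves room for a measure-preserving change of variables, an ambiguity familiar from non-linear independent component analysis (Hyvärinen and Pajunen, 1999).

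**Proposition 1.** *Let $0<r\le1$, and let $D\subset[-1/r,1/r]^d$ be a design whose points are at mutual distances at least $r$. There exist $(f_0,\theta_0)$ and $(f_1,\theta_1)$ in $\mathcal F\times\Theta$ such that $f_0=f_1$ on $D$ and $|\theta_0-\theta_1|\ge cr^s$, while the data have the same distribution under both pairs for every $N$ and $\sigma$.*

Every estimator based on a space-filling design therefore has worst-case error at least $cn^{-s/d}$. It needs $n\ge cN^{d/(2s)}$ to reach the parametric rate, even when $\sigma=0$.

### 3.2 The wall design

Fix an integer $B\ge1$ and divide $[-B,B]^d$ into cubic cells $A_j$ of side $1/B$, with centres $a_j$. The boundaries of these cells are the *walls*. Let $\rho(x)$ be the distance from $x$ to the union of the walls. Given a mesh $h\le N^{-1/(2s+d+1)}$, put
$$
b=\max(h,\ell),\qquad \eta(x)=h\Big(1+\frac{\rho(x)}b\Big)^{3/4}\big(1+\rho(x)\big).
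$$

Start from the cube $\mathcal X=[-\log N,\log N]^d$. As long as the diameter of a cube exceeds the minimum of $\eta$ over it, split it into $2^d$ equal cubes. The design $D$ consists of a regular tensor grid of $s^d$ points in each final cube. On each final cube, the meta-model $m_D$ is the tensor polynomial interpolant of $f$ on that grid.

**Proposition 2.** *There exists $N_B$ such that, for $N\ge N_B$, the design has at most $C_B\nu(h)$ points and*
$$
|f(x)-m_D(x)|\le C\eta(x)^s\le\frac{b+\rho(x)}{16L}\qquad\text{for all }f\in\mathcal F,\ x\in\mathcal X. \tag{3}
$$

Inequality (3) is the only property of $m_D$ used below. Kriging on $D$ also satisfies it when $f$, minus a known trend, has bounded norm in a reproducing kernel Hilbert space that embeds in $C^s$. Indeed, over the unit ball of that space, the worst-case pointwise error of Kriging is at most that of polynomial interpolation.

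## 4 Grouped mixed meta-model

Away from the walls, $m_D$ is too crude to replace $f$ in the likelihood. We use it there only to assign individuals to cells.

### 4.1 Grouping the individuals

Define the open sets
$$V_j=\big\{z\in\mathbb R^J:\ |z-m_D(x)|<\rho(x)/(2L)\text{ for some }x\in A_j\big\}$$
and the step functions
$$T_B=\sum_jT(a_j)\mathbf 1_{A_j}\quad\text{on }\mathbb R^d,\qquad H=\sum_jT(a_j)\mathbf 1_{V_j}\quad\text{on }\mathbb R^J.$$
The assignment is exact for an individual whose distance to the walls is large compared with its noise.

**Proposition 3.** *Let $N\ge N_B$ and let $x\in\mathbb R^d$ satisfy $\rho(x)\ge b$. Then $H(z)=T_B(x)$ whenever $|z-f(x)|<\rho(x)/(4L)$.*

### 4.2 Thinning the walls

Fix a smooth, real, even function $\chi$ on $\mathbb R^J$, supported in $\{|\omega|\le1/2\}$, with $\chi(0)=1$. Let $K$ and $\tilde K$ be the kernels whose Fourier transforms are $\chi(\omega)$ and $\chi(\omega)\exp(\sigma^2|\omega|^2/(2b^2))$. Put
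$$G(z)=\int H(z-bv)K(v)\,dv,\qquad \tilde G(z)=\int H(z-bv)\tilde K(v)\,dv.$$
Taking Fourier transforms gives $\mathbb E\,\tilde G(z+\sigma\varepsilon)=G(z)$. Hence
$$
\mathbb E\,\tilde G(y_i)=M_f(\theta):=\int G(f(x))\,\pi_\theta(x)\,dx. \tag{4}
$$
This expectation is sensitive to $f$ only within a distance of order $b$ from the walls. Deconvolution amplifies the noise, but only for the small fraction of individuals close to a wall. This is why we can afford a thickness $\ell$ smaller than $\sigma$.

## 5 Population parameter estimation

We estimate $\theta$ by matching the moment (4). Let $q_0(x)=b^{-1}(1+\rho(x)/b)^{-d-1}$, and let $q$ be the probability density proportional to $q_0\mathbf 1_{\mathcal X}$.

**Algorithm.** Choose $\star\in\{{\rm det},{\rm ran}\}$, an integer $B$ and a number $\lambda>0$. Set $h=\lambda h_\star$.

- **Pre-computation step.** Run the solver on the wall design $D$. In the random version, also run it at $n'=\lceil\nu(h)\rceil$ independent points $X_k$ with density $q$.
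- **Meta-model step.** Set
$$\hat M(\theta)=\int_{\mathcal X}G(m_D(x))\,\pi_\theta(x)\,dx .$$
In the random version, add to $\hat M(\theta)$ the correction
$$
\frac1{n'}\sum_{k=1}^{n'}\big[G(f(X_k))-G(m_D(X_k))\big]\frac{\pi_\theta(X_k)}{q(X_k)}. \tag{5}
$$
- **Estimation step.** Let $\Pi$ be the projection on $\Theta$ and let $\Psi(\theta)=\theta-\hat M(\theta)$. Compute by iteration the fixed point of
$$
\hat\theta=\frac1N\sum_{i=1}^N\tilde G(y_i)+\Psi(\Pi\hat\theta). \tag{6}
$$

Only the first step calls the solver. Under the conditions of Proposition 4, the right-hand side of (6) is a contraction with constant at most $1/2$.

## 6 Number of runs needed for estimation

We start with the performance of the algorithm.

**Proposition 4.** *Let $\star\in\{{\rm det},{\rm ran}\}$.*

*(i) There exists $\sigma_0>0$ with the following property. For every $\gamma>0$, one can choose $B,\lambda$ and $N_\gamma$ such that, for $N\ge N_\gamma$ and $\sigma\le\sigma_0$, the algorithm uses at most $\gamma\,n_\star$ runs and*
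$$\sup_{f,\theta}\ N\,\mathbb E|\hat\theta-\theta|^2\le C_\gamma .$$

*(ii) For every $\gamma>0$, one can choose $B,\lambda,N_\gamma$ and $\sigma_\gamma>0$ such that, for $N\ge N_\gamma$ and $\sigma\le\sigma_\gamma$, the algorithm uses at most $C_\gamma n_\star$ runs and*
$$\sup_{f,\theta}\ N\,\mathbb E|\hat\theta-\theta^*|^2\le\gamma .$$

The lower bounds apply to every placement of the runs and to every estimator.

**Proposition 5.** *There exists $N_0$ such that, for $N\ge N_0$, $\sigma\in[0,1/e]$ and $n\ge1$,*
$$
\begin{aligned}
N\,\mathcal R_{\rm det}(N,n,\sigma)&\ge c\,(n_{\rm det}/n)^{2s/(2s+d)}&&\text{if } n\le n_{\rm det},\\
N\,\mathcal R_{\rm ran}(N,n,\sigma)&\ge c\,n_{\rm ran}/n&&\text{if } n\le n_{\rm ran},\\
N\,\mathcal R_{\rm seq}(N,n,\sigma)&\ge c\,\big(n_{\rm ran}/(n\log^3N)\big)^{1/2}&&\text{if } n\le n_{\rm ran}/\log^3N.
\end{aligned}
$$

Combining the two propositions, and letting $\gamma$ tend slowly to zero in Proposition 4(ii), gives the main result.

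**Proposition 6.** *Let $N\to\infty$, with $\sigma=\sigma_N\le\sigma_0$ and a budget of $n=n_N\ge1$ runs. Let $\star\in\{{\rm det},{\rm ran}\}$.*

1. *$\mathcal R_\star=O(1/N)$ if and only if $\liminf n/n_\star>0$.*
2. *If $\sigma\to0$ and $n/n_\star\to\infty$, the algorithm can be tuned so that $\sqrt N(\hat\theta-\theta^*)\to0$ in $L^2$, uniformly over $\mathcal F\times\Theta$.*
3. *If $n=o(n_{\rm ran}/\log^3N)$, then $N\,\mathcal R_{\rm seq}\to\infty$.*

In the second case, $\hat\theta$ is asymptotically as good as the maximum likelihood estimator based on the unobserved $\psi_i$. The usual confidence intervals for a Gaussian sample then apply to it, with no correction for the meta-model.

As an example, take three random effects and $s=2$. The orders of the required numbers of runs are as follows.

| Design | $\sigma>0$ fixed | $\sigma\le N^{-1/4}$ |
|---|---|---|
| Space-filling (lower bound) | $N^{3/4}$ | $N^{3/4}$ |
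| Best deterministic | $N^{3/4}$ | $N^{1/2}$ |
| Best random | $N^{3/7}$ | $N^{1/3}$ |

## 7 Concluding remarks

Measurements can be traded for solver runs. Taking $k$ replicates of each measurement divides the deterministic budget by a factor of order $\sqrt{k\log k}$, until it reaches the cost of interpolating $f$ on a hypersurface. A space-filling design cannot benefit from this trade. Barbillon et al. (2015) close their paper by suggesting sequential designs. For reaching the parametric rate over $\mathcal F$, these save at most a factor $\log^3N$ over a random design drawn before the data are collected.

We do not know whether this logarithmic factor can be removed. Our results are worst-case statements under finite smoothness and injectivity, so they do not give the budget for classes of analytic functions or for unidentifiable individual parameters. We have not optimized the constants or run simulations, and the gain at practical sample sizes remains to be measured.

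## Appendix

In the proofs of Propositions 1 and 5, maps with values in $\mathbb R^d$ are completed by $J-d$ zero coordinates. Since $L\ge2$, such a map belongs to $\mathcal F$ as soon as its difference from the identity is small enough in $C^s$. We write $\varphi_d$ for the standard Gaussian density on $\mathbb R^d$ and $e_1$ for the first basis vector.

### Proof of Proposition 1

Let $\chi_0$ be smooth, equal to $1$ on $\{|x|\le1/4\}$ and supported in $\{|x|<1/2\}$. Define
$$
\zeta(x)=\sum_{p\in D}(x_2-p_2)\,\chi_0\Big(\frac{x-p}r\Big),\qquad
V=(\partial_2\zeta-x_2\zeta,\ x_1\zeta-\partial_1\zeta,\ 0,\dots,0).
$$
We have $\varphi_dV=(\partial_2(\varphi_d\zeta),-\partial_1(\varphi_d\zeta),0,\dots,0)$, which has zero divergence. The flow $\Phi_\tau$ of $V$ therefore preserves $\mathcal N(0,I_d)$. The terms of $\zeta$ have disjoint supports, and $V=e_1$ on each segment $\{p+te_1:|t|\le r/4\}$.

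On the support of $\zeta$ we have $|x|\le C/r$, so $|\partial^\alpha V|\le Cr^{-|\alpha|}$ for $|\alpha|\le s$. The map $x\mapsto\Phi_\tau(rx)/r$ is the flow at time $\tau/r$ of the field $V(r\,\cdot)$, which is bounded in $C^s$. Consequently
$$|\partial^\alpha(\Phi_\tau-\mathrm{id})|\le C\tau r^{-|\alpha|}\qquad(|\alpha|\le s,\ 0\le\tau\le r).$$

Take $\tau=cr^s\le r/4$ with $c$ small, and set $f_0=\mathrm{id}$ and $f_1(x)=\Phi_\tau(x-\tau e_1)$. Both maps lie in $\mathcal F$ and fix every point of $D$. Let $\theta_0$ and $\theta_1$ correspond to $\mathcal N(0,I_d)$ and $\mathcal N(\tau e_1,I_d)$. Under both pairs, $f(\psi)$ has distribution $\mathcal N(0,I_d)$. $\square$

### Proof of Proposition 2

On $\mathcal X$ we have $\rho\le C\log N$. Since $h\le b$,
$$h(1+\rho/b)^{3/4}\le h^{1/4}(b+\rho)^{3/4},$$
which tends to zero uniformly on $\mathcal X$ at a polynomial rate in $N$. The derivative of $\eta$ with respect to $\rho$ is at most $3/4+2h(1+\rho/b)^{3/4}$. For large $N$, the function $\eta$ is therefore $1$-Lipschitz and at most $1$ on $\mathcal X$.

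The splitting stops because $\eta\ge h$. Consider a final cube of diameter $\delta$. Its parent contains a point where $\eta<2\delta$, so $\delta\le\eta\le4\delta$ on the cube. The number of final cubes is thus at most $C\int\eta^{-d}$. For all $t>0$,
$$
\mathrm{vol}\{\rho\le t\}\le C_B(t+t^d). \tag{7}
$$
Split the integral according to the dyadic size of $\rho/b$, and use $(t+t^d)(1+t)^{-d}\le2t$. Since $d\ge2$, this gives
$$\int\eta^{-d}\le C_Bh^{-d}\sum_{k\ge0}2^{k}b\,2^{-3kd/4}\le C_B\,b\,h^{-d}=C_B\nu(h).$$

The interpolation reproduces polynomials of degree less than $s$, and its Lebesgue constant does not depend on the size of the cube. Taylor's formula then bounds the error by $C\delta^s\le C\eta^s$. Finally,
$$\eta^s\le\eta^2\le\big[h^{1/2}(b+\rho)^{1/2}(1+\rho)^2\big](b+\rho),$$
and the bracket tends to zero uniformly on $\mathcal X$. $\square$

### Proof of Proposition 3

We show that $z\in V_j$ if and only if $x\in A_j$. If $x\in A_j$, then (3) gives $|f(x)-m_D(x)|\le\rho(x)/(8L)$. Hence $|z-m_D(x)|<\rho(x)/(2L)$, and $z\in V_j$.

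If $x\notin A_j$, take any $x'\in A_j$. The segment $[x,x']$ meets a wall, so $|x-x'|\ge\rho(x)+\rho(x')$. By (2), (3) and $b\le\rho(x)$,
$$|z-m_D(x')|\ge\frac{\rho(x)+\rho(x')}{L}-\frac{\rho(x)+\rho(x')}{16L}-\frac{\rho(x)}{4L}\ge\frac{\rho(x')}{2L}.$$
Hence $z\notin V_j$. $\square$

### Proof of Proposition 4

Write $\|\cdot\|_2$ for the $L^2$ norm of a random vector, and let $\Delta_B=\sup_\Theta\|T_B(\psi)-T(\psi)\|_2$. Then $\Delta_B\to0$ as $B\to\infty$. The functions $H$, $G$ and $T_B$ are bounded by $C_B$. By (7),
$$\int q_0\le C_B,\qquad \mathbb P(\rho(\psi)\le t)\le C_Bt\quad\text{for all }t>0.$$

**Step 1: effect of the noise.** We first note that
$$
\sigma^2/b^2\le\log(1/b). \tag{8}
$$
If $\sigma\le b$, this follows from $b\le1/e$. Otherwise $\sigma^2/b^2\le\sigma^2/\ell^2=\log(1/\sigma)\le\log(1/b)$.

By (8), the Fourier transform of $\tilde K$ and its derivatives up to order $J+2$ are bounded by $Cb^{-1/8}\log^{J+2}(1/b)$. They are supported in a fixed ball. Hence
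$$|\tilde K(v)|\le Cb^{-1/6}(1+|v|)^{-J-2}.$$
Since $\int\tilde K=1$,
$$\tilde G(y)-T_B(\psi)=\int\tilde K(v)\,\big[H(f(\psi)+\sigma\varepsilon-bv)-T_B(\psi)\big]\,dv.$$
By Proposition 3, the bracket vanishes unless $\rho(\psi)\le b+4L(\sigma|\varepsilon|+b|v|)$. This event has probability at most $C_B(b+\sigma)(1+|v|)$. Minkowski's inequality and (8) give
$$
\|\tilde G(y)-T_B(\psi)\|_2\le C_B\,b^{-1/6}(b+\sigma)^{1/2}\le C_B\,b^{1/4}. \tag{9}
$$

**Step 2: effect of the meta-model.** Let $x\in\mathcal X$, and let $z$ lie on the segment $[f(x),m_D(x)]$. If $\rho(x)\ge b$, then (3) and Proposition 3 show that $H=T_B(x)$ on the open ball of radius $\rho(x)/(8L)$ about $z$. The kernel $K$ is a Schwartz function of integral one, so for every $k$,
$$|G(z)-T_B(x)|+b\,|\nabla G(z)|\le C_{B,k}\,(1+\rho(x)/b)^{-k}.$$
This bound also holds when $\rho(x)<b$, because $H$ is bounded. Take $k=2s+d+1$, and use (3) together with $\eta\le h(1+\rho/b)^2$. We obtain, on $\mathcal X$,
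$$
|G\circ m_D-T_B|\le C_B\,b\,q_0,\qquad |G\circ f-G\circ m_D|\le C_B\,h^s q_0. \tag{10}
$$

The complement of $\mathcal X$ contributes at most $C_B/N$ to $M_f(\theta)$. In the deterministic version, (10) therefore gives
$$|\hat M(\theta)-M_f(\theta)|\le C_B(h^s+1/N).$$
In the random version, $q\ge q_0/C_B$ on $\mathcal X$. The terms of (5) are thus bounded by $C_Bh^s$. They are independent, with mean $\int_{\mathcal X}(G\circ f-G\circ m_D)\pi_\theta$. Hence
$$\|\hat M(\theta)-M_f(\theta)\|_2\le C_B\big(h^s\nu(h)^{-1/2}+1/N\big).$$
Since $h=\lambda h_\star$ and $\nu(\lambda h_\star)\ge\min(1,\lambda^{-d})\,n_\star$, in both versions
$$
\sqrt N\,\|\hat M(\theta)-M_f(\theta)\|_2\le C_B\big(\lambda^s+\lambda^{s+d/2}+N^{-1/2}\big). \tag{11}
$$

**Step 3: the fixed point.** In the deterministic version,
$$\Psi(\theta)=\int(T-T_B)\,\pi_\theta+\int_{\mathcal X}(T_B-G\circ m_D)\,\pi_\theta,$$
and in the random version (5) is subtracted from this expression. The Fisher information of $\pi_\theta$ and $\sup_x|\nabla_\theta\pi_\theta(x)|$ are bounded on $\Theta$. By the Cauchy–Schwarz inequality, the gradient of the first integral is at most $C\Delta_B$. By (10), the gradients of the other terms are at most $C_Bb$. Thus $\Psi$ is Lipschitz on $\Theta$ with constant
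$$\Lambda=C\Delta_B+C_Bb.$$

Take $B$ large enough that $C\Delta_B\le1/4$. For $\sigma$ small and $N$ large we then have $\Lambda\le1/2$, and (6) has a unique solution. It satisfies
$$\hat\theta-\theta^*=Z+\Psi(\Pi\hat\theta)-\Psi(\theta),$$
where
$$Z=\frac1N\sum_{i=1}^N\big[\tilde G(y_i)-T(\psi_i)-M_f(\theta)+\theta\big]+M_f(\theta)-\hat M(\theta).$$
Since $|\Pi\hat\theta-\theta|\le|\hat\theta-\theta^*|+|\theta^*-\theta|$, it follows that
$$|\hat\theta-\theta^*|\le2|Z|+2\Lambda|\theta^*-\theta|.$$
The terms of the sum in $Z$ are independent, and they are centred by (4). By (9), their $L^2$ norm is at most $\Delta_B+C_Bb^{1/4}$. With (11) and $\|\theta^*-\theta\|_2\le CN^{-1/2}$, we obtain
$$
\sqrt N\,\|\hat\theta-\theta^*\|_2\le C\Delta_B+C_B\big(b^{1/4}+\lambda^s+\lambda^{s+d/2}+N^{-1/2}\big). \tag{12}
$$

By Proposition 2, the number of runs is at most $C_B\max(\lambda^{-d},\lambda^{1-d})\,n_\star$. For (i), fix $B$ and $\sigma_0$ so that $\Lambda\le1/2$ for large $N$, and take $\lambda$ large. For (ii), make the right-hand side of (12) at most $\sqrt\gamma$ by taking first $B$ large, then $\lambda$ and $\sigma_\gamma$ small, and finally $N_\gamma$ large. $\square$

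**Remark 1 (unknown noise level).** Suppose that only a bound $\bar\sigma\ge\sigma$ is known, and that $y_i$ is an average of replicated measurements. The differences between replicates give an estimate $\hat\sigma\le\bar\sigma$, independent of the $(\psi_i,y_i)$, with $\|\hat\sigma^2-\sigma^2\|_2\le C\bar\sigma^2N^{-1/2}$. Define $\ell$ from $\bar\sigma$, and use $\hat\sigma$ in $\tilde K$. The bound (9) is unchanged.

The derivative of $\tilde K$ with respect to $\hat\sigma^2$ has integral zero and is bounded by $Cb^{-13/6}(1+|v|)^{-J-2}$. By the argument of Step 1, the additional bias has $L^2$ norm at most
$$C_B\,b^{-13/6}(b+\bar\sigma)\,\bar\sigma^2N^{-1/2}\le C_B\,b^{1/4}N^{-1/2}.$$
Proposition 4 therefore holds with $\bar\sigma$ in place of $\sigma$.

**Remark 2 (local assumptions).** If $\sigma\le N^{-\alpha}$ for some $\alpha>0$, one may take the fixed box $\mathcal X=[-2B,2B]^d$. It is then enough that (2) hold on $\mathcal X$, and that $|f(x)-f(x')|\ge1/L$ for $x\notin\mathcal X$ and $x'\in[-B,B]^d$.

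Indeed, for $x\notin\mathcal X$, the function $H$ then vanishes within distance $1/(2L)$ of $f(x)$. By Markov's inequality, the probability bound in Step 1 is unchanged. Moreover $|G(f(x))|\le C_{B,k}b^k$ for every $k$, so the complement of $\mathcal X$ still contributes $O(1/N)$ in Step 2.

### Proof of Proposition 5

The idea is to translate the population in the direction $e_1$ and to compensate by translating $f$. The compensation is switched off at the design points, in a way that the data hardly detect. Throughout the proof, $N$ is large and $N^{-1/(2s)}\le h\le N^{-1/(2s+d)}$. We write $z=(z_1,z')$ for points of $\mathbb R^d$ and $k=(k_1,k')$ for points of $\mathbb Z^d$.

**Step 1: a submodel.** Let $\beta\ge0$ be smooth and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\beta(\cdot-j)=1$. Put
$$\beta_k(z)=\prod_{j=1}^d\beta(z_j/h-k_j),\qquad \mathcal K=\{k\in\mathbb Z^d:|k|_\infty\le h^{-2}\},\qquad \delta=c_0h^s,$$
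where $c_0$ is a small constant. For coefficients $|u_k|\le3\delta$, let $u=\sum_{k\in\mathcal K}u_k\beta_k$, and let $f_u$ be the inverse of the map $z\mapsto z+u(z)e_1$. We have $|\partial^\alpha u|\le Cc_0h^{s-|\alpha|}$ for $|\alpha|\le s$, so $f_u\in\mathcal F$.

Since $|f_u(x)-x|\le h$, the value $f_u(x)$ is determined by the coefficients $u_k$ with $|kh-x|_\infty\le2h$. We say that a run at $x$ *consults* these indices. A procedure with $n$ runs consults a set $Q\subset\mathcal K$ with $|Q|\le5^dn$.

Take $\psi\sim\mathcal N(\tau e_1,I_d)$ with $|\tau|\le\delta$. It suffices to bound from below the risk of an estimator $\hat\tau$ of $\tau$, and we may assume $|\hat\tau|\le\delta$. With $z=f_u(\psi)$, we let the statistician observe
$$Y=(z_1+\sigma\varepsilon,\,z'),\qquad\varepsilon\sim\mathcal N(0,1).$$
This can only lower the minimax risk, since the noise on the other coordinates can be simulated.

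Put $a=u-\tau$. The density of $z$ is
$$p(z)=\varphi_1(z_1+a(z))\,(1+\partial_1a(z))\,\varphi_{d-1}(z').$$
Let $p_0$ be the density of $\mathcal N(\tau e_1,I_d)$. The function $u$ is supported in $\{|z|_\infty\le2/h\}$, and $s\ge2$. Hence, for $c_0$ small,
$$
|p/p_0-1|+|\partial_1a|\le Cc_0h^{s-1}\le h/2. \tag{13}
$$
All densities below are smooth in the parameters, with derivatives bounded by a polynomial times a Gaussian density. This justifies differentiating under the integral sign.

**Step 2: a direction hidden from the solver.** Fix $Q\subset\mathcal K$ with $|Q|\le5^dn$, and put $r=\ell/h$. A *tube* is a line $\mathbb Z\times\{k'\}$. Call a tube *crowded* if it contains more than $r/3$ points of $Q$, and let $\mathcal C$ be the set of the corresponding $k'$. Then
$$
|\mathcal C|\le\frac{3|Q|}{\max(1,r)}. \tag{14}
$$

We construct a summable sequence $(\tilde w_k)_{k\in\mathbb Z^d}$. It is zero on crowded tubes and on tubes that miss $Q$. Consider any other tube, identify it with $\mathbb Z$, and let $E$ be its intersection with $Q$. Then $1\le|E|\le r/3$, and in particular $r\ge3$.

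Let $\chi_1$ be smooth and even, with $\mathbf 1_{[-3,3]}\le\chi_1\le\mathbf 1_{[-4,4]}$. Let $K_1$ be its inverse Fourier transform, so that $|K_1|\le4/\pi<3/2$. Put $P_j=K_1(j/r)/r$ for $j\in\mathbb Z$. Then $\sum_j|P_j|\le C$, and Poisson's summation formula gives
$$\sum_jP_je^{-ij\omega}=\sum_{m\in\mathbb Z}\chi_1\big(r(\omega+2\pi m)\big)=1\qquad\text{for }|\omega|\le3/r.$$

Every sequence $g$ supported in $E$ satisfies $\|P*g\|_\infty\le\|g\|_\infty/2$. A Neumann series therefore gives such a sequence with $g-P*g=1$ on $E$ and $\|g\|_\infty\le2$. On this tube we set $\tilde w=g-P*g$. Then $|\tilde w|\le1$, the sum of the squares of $\tilde w$ over the tube is at most $C|E|$, and its Fourier series vanishes for $|\omega|\le3/r$.

Finally, put $w_k=\mathbf 1_{\{k'\in\mathcal C\}}+\tilde w_k$. We have
$$
w=1\text{ on }Q,\qquad |w|\le1,\qquad \sum_k\tilde w_k^2\le Cn. \tag{15}
$$
Let $\partial_Q$ denote differentiation in the direction
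$$\dot\tau=1,\qquad \dot u_k=1-w_k\quad(k\in\mathcal K).$$
Moving in this direction changes $\tau$ but leaves the coefficients indexed by $Q$ unchanged.

**Step 3: information in the data.** Let $p_Y$ be the density of $Y$. Define the observed information $\hat I_Q(Y)=-\partial_Q^2\log p_Y(Y)$ and the Fisher information $I_Q=\mathbb E\hat I_Q$. We claim that, at every point of the submodel,
$$
I_Q\le\frac{Cn}{\nu(h)},\qquad \hat I_Q\le Ch^{-2},\qquad\mathbb E\hat I_Q^2\le Ch^{-4}. \tag{16}
$$

We have $\partial_Qa=-W$, where $W=W_1+W_2+W_3$ and
$$
W_1=\sum_{k\in\mathbb Z^d}\mathbf 1_{\{k'\in\mathcal C\}}\beta_k,\qquad
W_2=\sum_{k\in\mathbb Z^d}\tilde w_k\beta_k,\qquad
W_3=\sum_{k\notin\mathcal K}(1-w_k)\beta_k .
$$
Each $W_j$ is bounded by $2$ and satisfies $|\partial_1W_j|\le C/h$. The score of $z$ is $S=\partial_Q\log p=S_1+S_2+S_3$, with
$$S_j=(z_1+a)\,W_j-\frac{\partial_1W_j}{1+\partial_1a}.$$
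Here $z_1+a(z)$ is standard Gaussian and independent of $z'$.

The score of $Y$ is $\mathbb E(S\mid Y)$, so $I_Q=\mathbb E[\mathbb E(S\mid Y)^2]$. Differentiating once more gives the formula of Louis (1982):
$$\hat I_Q=\mathbb E\Big(W^2+\frac{(\partial_1W)^2}{(1+\partial_1a)^2}\,\Big|\,Y\Big)-\operatorname{Var}(S\mid Y).$$
Since $\mathbb ES^4\le Ch^{-4}$, the last two bounds in (16) follow. For the first bound, we treat the three parts of the score separately.

*Crowded tubes.* The function $W_1$ does not depend on $z_1$. By (14),
$$\mathbb ES_1^2=\mathbb EW_1^2\le C|\mathcal C|h^{d-1}\le Cn/\nu(h).$$

*Far region.* The function $W_3$ vanishes for $|z|_\infty\le1/(2h)$. Hence $\mathbb ES_3^2\le Ch^{-2}e^{-c/h^2}\le Ch^d$.

*Other tubes.* We may assume $\sigma>0$, since otherwise $W_2=0$. By (15) and the bounded overlap of the $\beta_k$,
$$
\int W_2^2+h^2\int(\partial_1W_2)^2\le Cnh^d. \tag{17}
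$$
Let $\mathbb E_0$ denote expectation when $z$ has density $p_0$. By Bayes' formula and (13),
$$\mathbb E\big[\mathbb E(S_2\mid Y)^2\big]=\mathbb E_0\bigg[\frac{\mathbb E_0(S_2\,p/p_0\mid Y)^2}{\mathbb E_0(p/p_0\mid Y)}\bigg]\le2\,\mathbb E_0\big[\mathbb E_0(S_2\,p/p_0\mid Y)^2\big].$$
By (13) again, $S_2\,p/p_0=-\partial_1W_2+R$, with $|R|\le C(1+|z_1|)|W_2|+Ch|\partial_1W_2|$. Thus (17) gives $\mathbb E_0R^2\le Cnh^d$.

It remains to bound the contribution of $\partial_1W_2$. Under $p_0$, the conditional distribution of $z_1$ given $Y$ is Gaussian, with variance $\sigma^2/(1+\sigma^2)\ge\sigma^2/2$. Its mean and $z'$ have a bounded joint density. By Plancherel's formula,
$$\mathbb E_0\big[\mathbb E_0(\partial_1W_2\mid Y)^2\big]\le C\int\omega_1^2\,e^{-\sigma^2\omega_1^2/2}\,|\widehat{W_2}(\omega)|^2\,d\omega .$$
By Step 2, $\widehat{W_2}(\omega)=0$ when $|\omega_1|\le3/(rh)=3/\ell$. When $|\omega_1|>3/\ell$, the definition of $\ell$ gives
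$$\omega_1^2\,e^{-\sigma^2\omega_1^2/2}\le4\sigma^{-2}e^{-\sigma^2\omega_1^2/4}\le4\sigma^{-2}\sigma^{9/4}\le4.$$
By (17), the integral is at most $Cnh^d$. Since $h^d\le1/\nu(h)$, the proof of (16) is complete.

**Step 4: deterministic designs.** The consulted set $Q$ is fixed. Consider the family $u_k=\tau(1-w_k)$, $|\tau|\le\delta$. Along this family, the solver outputs do not depend on $\tau$.

Put $U(x)=1/(1-x^2)$, and give $\tau/\delta$ the prior density proportional to $e^{-U}$ on $(-1,1)$. The van Trees inequality states that the Bayes quadratic risk is at least the inverse of the sum of two terms: the mean Fisher information of the data and the Fisher information of the prior. With (16), this gives
$$\mathcal R_{\rm det}^{-1}\le C\big(Nn/\nu(h)+h^{-2s}\big).$$

Let $\kappa=n/n_{\rm det}\le1$ and $h=\kappa^{-1/(2s+d)}h_{\rm det}$. This mesh lies in the allowed range because $\kappa\ge N^{-d/(2s)}$. We have $\nu(h)\ge\kappa^{d/(2s+d)}n_{\rm det}$, so each of the two terms is at most $N\kappa^{2s/(2s+d)}$. This proves the first bound.

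**Step 5: an inequality for arbitrary procedures.** Fix the random seed of the procedure. Let $\xi$ be the vector with coordinates $\xi^0$, $(\xi^1_{k'})$ and $(\xi^2_k)$, where $k$ ranges over $\mathcal K$. Take these coordinates independent, with density proportional to $e^{-U}$, and set
$$\tau=\delta\xi^0,\qquad u_k=\delta\,(\xi^0+\xi^1_{k'}+\xi^2_k).$$
In these coordinates, the direction of Step 2 is realized by the vector
$$v(Q)=\delta^{-1}\big(1,\ (-\mathbf 1_{\{k'\in\mathcal C\}}),\ (-\tilde w_k)\big).$$
By (14) and (15), $|v(Q)|^2\le Cnh^{-2s}$. We now write $\partial_Q$ for differentiation along $v(Q)$.

The consulted set $Q$ may depend on $\xi$ and on the data $\mathbf Y=(Y_1,\dots,Y_N)$. Fix $\mathbf Y$, and suppose that the procedure consults $Q_0$ at the point $\xi$. Moving $\xi$ along $v(Q_0)$ leaves the coefficients $u_k$, $k\in Q_0$, unchanged. By induction on the runs, the procedure then chooses the same points, receives the same outputs and returns the same $\hat\tau$. The set $\{\xi:Q=Q_0\}$ is therefore a union of full chords of the cube of values of $\xi$. These chords are parallel to $v(Q_0)$, and $\hat\tau$ is constant on each of them.

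Let $F(\xi,\mathbf Y)$ be the joint density. It vanishes with its $\xi$-derivatives on the boundary of the cube. Integration along each chord gives
$$\int(\hat\tau-\tau)\,\partial_{Q_0}F=\int F,\qquad\int\partial_{Q_0}^2F=0.$$
Integrate over the chords and over $\mathbf Y$, and sum over the finitely many sets $Q_0$. With the direction frozen at its realized value, we obtain
$$\mathbb E\big[(\hat\tau-\tau)\,\partial_Q\log F\big]=1,\qquad\mathbb E(\partial_Q\log F)^2=\mathbb E\big[-\partial_Q^2\log F\big].$$
By the Cauchy–Schwarz inequality, $\mathbb E(\hat\tau-\tau)^2\ge1/\mathcal I$, where
$$
\mathcal I=\mathbb E\sum_jv_j(Q)^2\,U''(\xi_j)+\mathbb E\sum_{i=1}^N\hat I_Q(Y_i) \tag{18}
$$
and $j$ ranges over all coordinates of $\xi$. The bounds on $\mathcal I$ below do not depend on the seed, so the resulting bounds on the risk remain valid after averaging over it.

From now on, take $h=h_{\rm ran}$ and $\kappa=n/n_{\rm ran}$. Then $n/\nu(h)=\kappa$ and $nh^{-2s}=\kappa N$.

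**Step 6: random designs.** Given the seed, $Q$ is fixed. Since $\mathbb EU''(\xi_j)\le C$, (16) and (18) give
$$\mathcal I\le Cnh^{-2s}+CNn/\nu(h)\le C\kappa N.$$
This proves the second bound.

**Step 7: sequential designs.** Assume $\kappa\log^3N\le1$. We have $0\le U''\le8U^3$ and $\mathbb Ee^{U(\xi_j)}\le C$. The vector $\xi$ has at most $N^C$ coordinates, so a union bound gives $\mathbb E\max_jU''(\xi_j)\le C\log^3N$. The first term of (18) is thus at most $C\kappa N\log^3N$.

For the second term, condition on $\xi$. Since $e^x\le1+x+x^2$ for $x\le1$, (16) implies that, for each fixed $Q_0$ and $0<t\le ch^2$,
$$\mathbb E\exp\big(t(\hat I_{Q_0}-I_{Q_0})\big)\le\exp(Ct^2h^{-4}).$$
There are at most $\exp(Cn\log N)$ subsets $Q_0$ of $\mathcal K$ with $|Q_0|\le5^dn$. By Jensen's inequality,
$$\mathbb E\max_{Q_0}\sum_{i=1}^N\big(\hat I_{Q_0}(Y_i)-I_{Q_0}\big)\le\frac{Cn\log N}{t}+CNth^{-4}.$$
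Choose $t=ch^2\sqrt{n\log N/N}$, which is allowed because $n\log N\le N$. The right-hand side is then at most
$$Ch^{-2}\sqrt{Nn\log N}=CNh^{s-2}\sqrt{\kappa\log N}.$$
Since $s\ge2$ and $I_{Q_0}\le C\kappa$ for every $Q_0$, we conclude that
$$\mathcal I\le CN\big(\kappa\log^3N+\sqrt{\kappa\log N}\big)\le CN(\kappa\log^3N)^{1/2}.$$
This proves the third bound. $\square$
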